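# How Far Beyond Weisfeiler–Lehman? Topological Graph Networks in Characteristic p Have Dimension Θ(n/p²)

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones, Schardt, Bilakanti, Iyadomi and Chang proved that $k$-order equivariant networks with persistent homology are at least as expressive as $k$-WL, and that their pairwise model exceeds 3-WL. We determine how high in the Weisfeiler–Lehman (WL) hierarchy these networks reach. With coefficients of characteristic $p$, the least level that subsumes them on $n$-vertex graphs lies between $\Omega(n/p^2)$ and $O(n/p^2+n^{2/3})$. It is therefore $\Theta(n/p^2)$ for all $p\le n^{1/6}$. The upper bound holds for every depth, width and learned filtration, and one pairwise layer with fixed weights attains the lower bound. The same bounds hold for the rank of the adjacency matrix modulo $p$.

## 1 Introduction

The expressivity of graph neural networks is usually measured against the WL hierarchy. Message passing is bounded by 1-WL [20, 23], and networks on higher-order tensors reach higher levels [19]. Persistent homology adds global information about components, cycles and cavities [3, 13].

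Jones et al. [16] combine tensor networks with persistent homology on clique complexes. Their Theorem 3 shows that the $k$-order model matches $k$-WL. Their Corollary 6 shows that the pairwise model separates the rook's graph from the Shrikhande graph, which 3-WL cannot do. This leaves the size of the gain undetermined.

Descriptive complexity suggests that the coefficient field should matter. Matrix rank over a finite field is not determined by any fixed WL level, whereas rational rank is [6, 12]. We find the quantitative dependence on the field. Appendix A discusses related work and the origins of our tools.

**Contributions.** Our main contribution is an upper bound valid for all graphs: in characteristic $p$, WL at level $O(n/p^2+n^{2/3})$ determines the output of every such network. After fixing about $n/p^2$ vertices, we show that all remaining local symmetries of order $p$ can be discarded at no further cost.

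Second, we give a matching lower bound inside the implemented architecture of [16]. One pairwise layer that uses only edges and triangles separates graphs requiring WL level $\Omega(n/p^2)$.

Third, we locate the degree at which this gain appears. A constant WL level suffices when the maximum degree is less than $p$, while degree $O(p)$ already gives the full lower bound.

## 2 Preliminaries

**Graphs and notation.** Graphs are finite, simple and undirected, and may have vertex labels. A partial isomorphism is a partial injection preserving labels, adjacency and non-adjacency.

**Weisfeiler–Lehman hierarchy.** We index the hierarchy as in [16], so that $m$-WL corresponds to counting logic with $m\ge2$ variables. We write $G\equiv_m H$ if $m$-WL does not distinguish $G$ and $H$.

An *$m$-system* between $G$ and $H$ is a set $S$ of partial isomorphisms $A\rightharpoonup B$, where $A,B\in\{G,H\}$, each defined on at most $m$ points, with two properties.

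- **(S1)** $S$ contains the empty map $G\rightharpoonup H$ and all identity maps on at most $m$ points. It is closed under restriction, inversion and composition.
- **(S2)** If $g:A\rightharpoonup B$ in $S$ has fewer than $m$ points, there is a bijection $f:V(A)\to V(B)$ with $g\cup\{v\mapsto f(v)\}\in S$ for every $v$.

We call $m$ the *order* of the system.

**Proposition 1** (Bijective pebble game [4, 11]). *We have $G\equiv_m H$ if and only if an $m$-system exists. It suffices to exhibit a nonempty family of partial isomorphisms $G\rightharpoonup H$ on at most $m$ points that is closed under restriction and satisfies (S2).*

For tuples $\mathbf a,\mathbf b$, each lying in one of the two graphs, write $\mathbf a\sim\mathbf b$ if $\mathbf a\mapsto\mathbf b$ is a map in $S$. A function on tuples is *invariant* if it respects $\sim$. By (S2), summing an invariant function of at most $m$ arguments over some of its arguments gives an invariant function.

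The classes of single vertices are the *cells*. A cell $X$ has the same number $|X|$ of vertices in each graph. The *$\mathbf a$-cells* are the classes of the relation $\mathbf ax\sim\mathbf ay$ on the graph containing $\mathbf a$.

**Pinning.** Let $\mathbf a$ be a $j$-tuple of $G$ with $j<m$, and choose $\mathbf a'\sim\mathbf a$ in $H$. Keep the maps on at most $m-j$ points that remain in $S$ when extended to send the chosen tuple of their source to that of their target. They form an $(m-j)$-system whose cells in $G$ are the $\mathbf a$-cells. We call this *pinning* $\mathbf a$. For $\tau>0$, the potential
$$\Psi_\tau(S)=\sum_{X\text{ a cell}}\min(|X|,\tau)$$
lies in $[0,n]$, and splitting a cell never lowers it.

**Persistent homology.** Let $K(G)$ be the clique complex truncated at dimension $D$. A function on $K(G)$ that is monotone under inclusion has sublevel complexes $K^a$. Its persistence diagram in degree $q$ over a field $\mathbb F$ is determined by the ranks $\beta_q^{a,b}$ of the maps $H_q(K^a;\mathbb F)\to H_q(K^b;\mathbb F)$, for $a\le b$.

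**Finite groups.** A *$p'$-group* has order prime to $p$. The largest normal $p$-subgroup and $p'$-subgroup are denoted $O_p$ and $O_{p'}$. We use Sylow's theorems, the Frattini argument and the Schur–Zassenhaus theorem freely [14]. A surjective homomorphism maps the set of Sylow $p$-subgroups onto the set of Sylow $p$-subgroups. It also maps the normalizer of each one onto the normalizer of its image. A *base* of a permutation group is a set with trivial pointwise stabilizer.

## 3 Topologically-Augmented Networks

We recall the architecture of [16]. It maintains a feature vector $\mathbf X_{\mathbf a}$ for each $k$-tuple $\mathbf a$, where $k\ge2$. Initially this vector encodes the labels and adjacencies within $\mathbf a$. Each layer has four stages.

**Equivariant update.** The layer applies linear equivariant maps, pointwise functions and matrix multiplication. For $k>2$ we allow the generalized product, which sums over one additional vertex.

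**Filtration construction.** A multilayer perceptron (MLP) $\rho$ scores each $\sigma\in K(G)$ from the mean of $\mathbf X$ over $\sigma^k$. The filtration value of $\sigma$ is the largest score among its faces, including $\sigma$ itself.

**Topological feature extraction.** In each degree, the lifetimes of the finite persistence pairs are embedded and averaged with softmax attention. The feature of a node $u$ is the same average over the pairs involving $u$. Under the tie-merging rule of [16], a pair $(a,b)$ in degree $q$ involves $u$ if $u$ lies in a $q$-simplex of value $a$ or a $(q+1)$-simplex of value $b$.

**Feature fusion.** After LayerNorm, these vectors enter $\mathbf X$ through a pointwise gated residual update. The final readout takes sums or maxima of diagonal or off-diagonal entries and applies an MLP.

Arithmetic is exact throughout. Our upper bounds also hold if attention pooling is replaced by any function of the diagrams, including birth times and essential classes.

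### 3.1 Expressivity Analysis

Fix $k$ and $D$, and put
$$r=D+1,\qquad s=\max(2k,3r).$$
The *dimension* $w_{\mathbb F}(n)$ of the architecture is the least $m\ge2$ with the following property: any graphs $G\equiv_m H$ on at most $n$ vertices receive equal outputs, for all depths, widths and weights.

**Theorem 2** (Dimension in characteristic $p$). *There are absolute constants $c,C>0$ such that, for all $k,D,n\ge2$ and every field $\mathbb F$ of characteristic $p>0$,*
$$c\,\frac n{p^2}\ \le\ w_{\mathbb F}(n)\ \le\ C\,\frac n{p^2}+5s\,n^{2/3}.$$
*In particular, for fixed $k$ and $D$, we have $w_{\mathbb F}(n)=\Theta(n/p^2)$ uniformly for $p\le n^{1/6}$. The lower bound holds for unlabelled graphs of maximum degree at most $Cp$ and a one-layer network whose weights depend on neither $n$ nor $p$.*

*The same two bounds hold for the least WL level that determines the rank over $\mathbb F$ of the adjacency matrix.*

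For large characteristic or small degree, a shorter argument gives more.

**Theorem 3** (Large characteristic). *If $\mathbb F$ has characteristic $p>0$, then $w_{\mathbb F}(n)\le n/p+s+1$, and $(s+1)$-WL subsumes the architecture on graphs of maximum degree less than $p$. If $\mathbb F$ has characteristic zero, or if $D\le1$, then $w_{\mathbb F}(n)\le s$.*

Together with [16, Theorem 3], the lower bound gives strictness at every order.

**Corollary 4.** *In positive characteristic with $D\ge2$, the $k$-order architecture is strictly more expressive than $k$-WL for every $k\ge2$.*

The field is not specified in [16], whose implementation uses GUDHI. With that library's default field $\mathbb F_{11}$ and $k=D=2$, no fixed WL level subsumes the model. On graphs of maximum degree at most 10, however, 10-WL does.

## 4 The Upper Bound

Throughout this section, $G$ and $H$ both have $n$ vertices. The proofs of the auxiliary statements are deferred to Appendix B.

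### 4.1 Coprime systems

An $s$-system is *coprime to $\mathbb F$* if, for each $2r$-tuple of $G$, the number of equivalent tuples in $G$ is nonzero in $\mathbb F$.

**Lemma 5** (Transfer). *If an $s$-system coprime to $\mathbb F$ exists, then all networks agree on $G$ and $H$, and the two adjacency matrices have the same rank over $\mathbb F$. If $D\le1$, any $s$-system suffices for the networks to agree.*

The rest of this section constructs a coprime system.

### 4.2 Shrinking the cells

The first step builds on Zemlyachenko's valence reduction [2].

**Lemma 6.**

*(a) Let $d\ge2$ and $m\ge3$ be integers. If $G\equiv_{m+1+\lfloor n/d\rfloor}H$, there is an $m$-system whose cells have fewer than $d^2$ vertices.*

*(b) An $s$-system coprime to $\mathbb F_p$ exists if $G\equiv_{s+1+\lfloor n/p\rfloor}H$. It also exists if $G\equiv_{s+1}H$ and both graphs have maximum degree less than $p$.*

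### 4.3 From systems to groups

Once cells are small, a system contains maps defined on several entire cells. These maps form groups and cosets.

Suppose $G$ and $H$ are colored by a common set of colors. Let $G[U]$ be the subgraph induced by the colors in $U$. A *coset family* assigns to every nonempty set $U$ of at most $s$ colors

- a group $\Gamma_U$ of color-preserving automorphisms of $G[U]$, and
- a coset $\Lambda_U=\lambda\Gamma_U$ of color-preserving isomorphisms $G[U]\to H[U]$,

such that restriction maps $\Lambda_W$ onto $\Lambda_U$ whenever $U\subseteq W$. Restriction then also maps $\Gamma_W$ onto $\Gamma_U$.

The family is *$p$-reduced* if each color class $X$ of $G$ has a $\Gamma_X$-invariant partition with two properties: its blocks have fewer than $p^2$ vertices, and the group induced on the set of blocks has no composition factor of order $p$. The partition with one block is allowed.

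**Lemma 7.** *There is an absolute constant $p_0$ such that, for every prime $p\ge p_0$, a primitive group of degree less than $p^4$ with a composition factor of order $p$ has a base of size at most 13.*

**Lemma 8.** *Let $p\ge p_0$ and $2\le d\le p^2$. Suppose there is a system of order $sd^2+\lfloor26n/p^2\rfloor$ whose cells have fewer than $d^2$ vertices. Then there is a $p$-reduced coset family for some coloring of $G$ and $H$.*

### 4.4 Removing the prime

The groups of a $p$-reduced family may still contain many elements of order $p$. The central step removes them all without pinning any more vertices.

**Proposition 9.** *If a $p$-reduced coset family exists, then so does an $s$-system coprime to $\mathbb F_p$.*

The exponent 2 enters here. On a block with fewer than $p^2$ vertices, a $p$-group has orbits of size 1 or $p$. Edges relate only two orbits at a time. They can force two rotations to be proportional, but they cannot impose a further linear equation on three.

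*Proof of Theorem 3.* In positive characteristic, combine Lemmas 6(b) and 5. In characteristic zero, every $s$-system is coprime. The case $D\le1$ is part of Lemma 5. ∎

*Proof of the upper bound in Theorem 2.* For $p<p_0$, use Lemmas 6(b) and 5 together with $n/p\le p_0n/p^2$. For $p\ge p_0$, put $d=\min(p^2,\lceil n^{1/3}\rceil)$. Lemma 6(a), Lemma 8 and Proposition 9 produce a coprime system from WL equivalence at level
$$sd^2+\lfloor26n/p^2\rfloor+1+\lfloor n/d\rfloor\ \le\ 27n/p^2+5s\,n^{2/3}.$$
Lemma 5 then gives equal outputs and equal adjacency ranks. ∎

## 5 The Lower Bound in the Implemented Model

We turn the mod-$p$ Cai–Fürer–Immerman construction [4, 12] into a clique complex. Each value of a variable becomes a circle. Each solution of an equation becomes a sphere with three holes, attached to three of these circles.

**Proposition 10.** *For every prime $p$ and every $m\ge2$, there are unlabelled graphs $G_0\equiv_mG_1$ with $O(mp^2)$ vertices and maximum degree $O(p)$ whose boundary maps $\partial_2$ have different ranks over $\mathbb F_p$. There are also such pairs whose adjacency matrices have different ranks over $\mathbb F_p$.*

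Attention pooling takes averages, so a difference in the number of persistence pairs need not reach the output. Each witness graph therefore contains an isolated triangle, which supplies a reference lifetime.

**Proposition 11.** *For all $k,D\ge2$, a single one-layer network separates $G_0$ from $G_1$ for every $m$ and $p$, when run in characteristic $p$.*

Both proofs are deferred to Appendix C. Taking $m$ proportional to $n/p^2$ proves the lower bound in Theorem 2. When $n/p^2$ is bounded, that bound follows from $w_{\mathbb F}(n)\ge2$ by choosing $c$ small.

## 6 Conclusion

In characteristic $p\le n^{1/6}$, the architecture of [16] has WL dimension $\Theta(n/p^2)$. A pairwise layer on triangles already attains this order, and no greater depth, fixed tensor order or fixed simplex dimension exceeds it. The dimension is constant when $p=\Omega(n)$. Our bounds do not match between these two ranges, and we leave open whether $\Theta(1+n/p^2)$ holds throughout.

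## A Related Works

**Expressivity of persistent homology.** Horn et al. [13] show that persistent homology can exceed 1-WL. Ballester and Rieck [3] compare it with the whole hierarchy and leave strictness at general levels open. The closest work is [16], whose architecture we analyze. Recent studies also address the logic of topological message passing [1] and richer persistence descriptors [8].

**Linear algebra and counting logic.** Rank over finite fields is known to escape counting logic, and rational rank is known not to [6, 12]. Our lower bound is a topological realization of the first fact. Dawar, Grädel and Pakusa [5] use semisimplicity to control linear algebra on Cai–Fürer–Immerman structures of a different characteristic. Lemma 5 follows their idea; see also [10].

**Combinatorial and group-theoretic tools.** Valence reduction is due to Zemlyachenko (see [2]). Schneider and Schweitzer [21] reduce valences and color classes to show that level $0.15n+o(n)$ identifies every graph. Our linking of nonabelian factors is modelled on the treatment of subdirect products in bounded color class isomorphism [17]. Step 2 of Appendix B.5 uses Wielandt's 2-closure [22].

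**Positioning of our work.** The argument of [5] relies on a special graph family whose automorphism groups are already prime to the characteristic. We construct such groups for arbitrary WL-equivalent graphs. To our knowledge, Proposition 9 and the resulting $n/p^2$ upper bound are new, both for networks and for matrix rank.

## B Deferred Proofs from Section 4

### B.1 Proof of Lemma 5 (Transfer)

*Part 1: Invariant matrices have equal ranks.* An invariant integer-valued function on $2r$-tuples defines matrices $\mathbf M$ for $G$ and $\mathbf M'$ for $H$, with rows and columns indexed by $r$-tuples. We show that their ranks agree. We may assume that $\mathbb F$ is a prime field.

For each class $t$ of $2r$-tuples, let $A_t$ and $A'_t$ be its indicator matrices in the two graphs. Both have the same number $|t|$ of ones. Since $3r\le s$, a product of invariant matrices is invariant. Hence the integer spans of the $A_t$ and of the $A'_t$ are unital rings closed under transposition. The map $A_t\mapsto A'_t$ is a trace-preserving isomorphism between them.

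Let $\mathcal A$ be the $\mathbb F$-span of the $A_t$. If $x=\sum x_tA_t$ lies in its radical, then $xA_t^{\mathsf T}$ is nilpotent, so
$$0=\operatorname{tr}(xA_t^{\mathsf T})=x_t|t|.$$
Coprimality gives $x=0$. Thus $\mathcal A$ is semisimple, and $\mathbf M\mathcal A=e\mathcal A$ for an idempotent $e$. It follows that $\operatorname{rank}\mathbf M=\operatorname{rank}e$ and $\operatorname{rank}\mathbf M'=\operatorname{rank}e'$, where $e'$ is the image of $e$.

In characteristic zero, these ranks are traces, so they agree. In characteristic $p$, lift $e$ to an idempotent in the span of the $A_t$ over the $p$-adic integers. This is possible because that ring is $p$-adically complete. The image of the lift under $A_t\mapsto A'_t$ lifts $e'$. A $p$-adic idempotent matrix projects onto a free summand, so its trace equals the rank of its reduction. Again the ranks agree.

Matrices indexed by shorter tuples are covered as well: pad each index by repeating its last entry, and put zeros elsewhere. This includes the adjacency matrix.

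*Part 2: Invariant filtrations have equal diagrams.* Let $R_q(a,b)$ be the rank of the submatrix of $\partial_{q+1}$ whose rows have value greater than $a$ and whose columns have value at most $b$. Index rows and columns by all orderings of these simplices, with the corresponding incidence signs. This only repeats rows and columns up to sign, and it makes the matrix invariant. By Part 1, the numbers $R_q(a,b)$ agree for $G$ and $H$.

If $D\le1$, the submatrices are totally unimodular. Their ranks then do not depend on the field, so Part 1 over $\mathbb Q$ suffices.

The number $n_q(a)$ of $q$-simplices in $K^a$ also agrees. With $R_{-1}=R_D=0$,
$$\beta_q^{a,b}=n_q(a)-R_{q-1}(-\infty,a)-R_q(-\infty,b)+R_q(a,b).$$
Indeed, the first two terms give the dimension of the cycles of $K^a$. The last two subtract the dimension of the boundaries of $K^b$ supported in $K^a$. So the diagrams agree.

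The total number of pairs dying at $b$ is the jump of $R_q(-\infty,\cdot)$ at $b$. Hence pairs of lifetime zero also agree, if they are retained.

*Part 3: Induction over layers.* The input tensor is invariant. A linear equivariant operator sums $\mathbf X_{\mathbf b}$ with coefficients depending only on the equality pattern of $(\mathbf a,\mathbf b)$. It preserves invariance because $2k\le s$. The same holds for matrix products and pointwise maps.

The filtration is therefore invariant, and Part 2 gives equal diagrams. Whether a vertex lies in a simplex of given dimension and value is invariant too. Hence the node features and the fused tensor are invariant. Finally, (S2) gives equal readouts. ∎

### B.2 Proof of Lemma 6 (Shrinking the cells)

We first prove (a).

*Step 1: Pinning.* As long as pinning some vertex raises $\Psi_d$ by at least $d$, pin it. This happens at most $\lfloor n/d\rfloor$ times and leaves a system $S$ of order at least $m+1$. Now, for every vertex $v$ and cell $X$, the $v$-cells $X_i$ within $X$ satisfy
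$$\sum_i\min(|X_i|,d)<2d.\tag{1}$$
By (S2), this holds in both graphs. In particular, a union of $v$-cells occupying at most half of $X$ has fewer than $d$ vertices.

*Step 2: Complementing.* For cells $X,Y$, possibly equal, every vertex of $Y$ is adjacent to the same fraction of $X$. This fraction is symmetric in $X,Y$ and is the same in both graphs. Whenever it exceeds $1/2$, complement the adjacency between $X$ and $Y$, without adding loops.

Call the resulting graphs $G^*$ and $H^*$. By Step 1, each of their vertices has fewer than $d$ neighbors in each cell. A cell-preserving map is a partial isomorphism of the new graphs exactly when it is one of the old graphs.

*Step 3: Each component meets each cell in fewer than $d^2$ vertices.* We argue in $G^*$; the argument in $H^*$ is the same. We may assume $|X|\ge d^2\ge2d$. By (1), exactly one $v$-cell in $X$ has at least $d$ vertices, and its complement $T(v)\subseteq X$ has fewer than $d$. The relation $x\in T(v)$ is invariant.

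Let $u$ be a neighbor of $v$, lying in a cell $Y$. Take the union of the sets $T(u')$ over all neighbors $u'\in Y$ of $v$. By (S2), this is a union of $v$-cells. It has at most $(d-1)^2$ vertices, whereas the large $v$-cell has more than $d^2-d$. So the union lies in $T(v)$, and $T(u)\subseteq T(v)$.

By symmetry, $T$ is constant on components. Since $x\in T(x)$ for every $x\in X$, a component meets $X$ in fewer than $d$ vertices.

*Step 4: Rooting all components.* Being joined by a walk of a given length in $G^*$ or $H^*$ is invariant, by induction using (S2). Thus, if $v\sim v'$, the bijection in (S2) maps the component of $v$ onto that of $v'$ and preserves cells. Two components therefore either meet disjoint sets of cells or meet every cell equally often. Cells have equal sizes in both graphs, so we can pair the components as $C_i\leftrightarrow C'_i$ and choose roots $v_i\sim v'_i$.

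Let $S'$ consist of the maps on at most $m$ points with the following property: for every $i$, the restriction to the $i$-th component, extended by sending the $i$-th root to the $i$-th root, belongs to $S$. Such maps preserve cells and component indices. They are partial isomorphisms because no edges of $G^*$ or $H^*$ join different components.

Property (S1) is inherited from $S$. For (S2), take a bijection from $S$ on each component separately and combine them. So $S'$ is an $m$-system. Each of its cells lies within one component and one old cell, which proves (a).

*Proof of (b).* Under the first hypothesis, apply this construction with $d=p$ and $m=s$. Under the second, apply only Step 4, with $G^*=G$ and $H^*=H$. In either case, each vertex of $G^*$ has fewer than $p$ neighbors in each cell.

Let $\mathbf a$ be a tuple of $G$ of length less than $2r$. Suppose two $\mathbf a$-cells $Y,Z$ of $S'$ are joined by an edge of $G^*$. The edges between them are biregular, so $|Y|\alpha=|Z|\beta$ for integers $0<\alpha,\beta<p$. Each root is a singleton $\mathbf a$-cell, and every vertex is connected to a root. Hence every $\mathbf a$-cell has size prime to $p$.

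The number of tuples equivalent to $(a_1,\dots,a_{2r})$ is the product, over $j$, of the sizes of the $(a_1,\dots,a_{j-1})$-cells containing $a_j$. It is therefore prime to $p$. ∎

### B.3 Proof of Lemma 7 (Bases of primitive groups)

We use three published results. The first depends on the classification of finite simple groups.

1. If a nonabelian finite simple group $T$ has a proper subgroup of index at most $t$, then $|\operatorname{Out}(T)|\le3\log_2t$ [9, Lemma 7.7].
2. A finite solvable group with a faithful complex representation of degree less than $p-1$ has a normal Sylow $p$-subgroup [15].
3. A primitive group of degree $t$ is either affine, or has trivial Fitting subgroup and a socle with at most $2\log_2t$ simple factors. This follows from the O'Nan–Scott theorem [7, Chapter 4].

Let $Q$ be the given group, of degree $t<p^4$. Choose $p_0$ so that $(4\log_2p)^2<p-1$ for all $p\ge p_0$. The *components* of a group are its subnormal quasisimple subgroups.

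*Claim.* Suppose $L\le\operatorname{Sym}(t)$ has fewer than $p$ components, and its Fitting subgroup $F$ is a $p'$-group centralized by every $p$-element. Then $L$ has no composition factor of order $p$.

To see this, let $E$ be the product of the components, and consider the normal series
$$1\le C_L(EF)\le C_L(E)\le E\,C_L(E)\le L.$$
We use the standard properties of the generalized Fitting subgroup $EF$ [14, Chapter 9]. The first factor lies in $F$. The second embeds in the $p'$-group $L/C_L(F)$. The third is $E/Z(E)$, a product of fewer than $p$ nonabelian simple groups. The fourth embeds in $\operatorname{Out}(E/Z(E))$.

Each component is perfect and has a proper subgroup of index at most $t$, so its simple quotient has such a subgroup too. By result 1, $\operatorname{Out}(E/Z(E))$ is a $p'$-group. This proves the claim.

By the claim and result 3, $Q$ is affine. Write $Q=V\rtimes L$, where $V=\mathbb F_q^e$, $q$ is prime, and $L\le GL(V)$ is irreducible. If $q=p$, then $e\le3$, and zero together with a basis is a base. So assume $q\ne p$. Then $L$ has a composition factor of order $p$. Since $|L|\le t^e$, it has at most $(\log_2t)^2<p$ components.

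Suppose $O_p(L)=1$. Irreducibility also gives $O_q(L)=1$. For a prime $\ell\ne p,q$ and a $p$-element $x$, the group $O_\ell(L)\langle x\rangle$ is solvable and has order prime to $q$. Its representation on $V$ therefore lifts to a faithful complex representation of degree $e<p-1$. By result 2, $x$ centralizes $O_\ell(L)$. The claim now applies to $L$, a contradiction.

Hence $L$ has a nontrivial normal elementary abelian $p$-subgroup $Z$. By irreducibility, $Z$ fixes no nonzero vector. Decompose $V=V_1\oplus\dots\oplus V_j$ into irreducible $Z$-modules. On each summand, $Z$ induces a group of order $p$, so $|V_i|>p$. Thus $j\le3$, and $Z$ is generated by at most three elements $z_a$.

Choose nonzero $v_i\in V_i$. The vectors $0$, $v_i$ and $z_av_i$ number at most 13. Suppose $h\in Q$ fixes them all, so that $h\in L$. The elements $hz_ah^{-1}$ and $z_a$ of the abelian group $Z$ agree on the module generators $v_i$, and so they are equal. Thus $h$ commutes with $Z$ and fixes these generators, which gives $h=1$. ∎

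### B.4 Proof of Lemma 8 (Reaching a reduced family)

For a cell $X$ of the current system, let $\Gamma_X$ be the group of its maps $G\rightharpoonup G$ with domain $X$. By (S2), every map of the system within $X$ extends to all of $X$. Thus $\Gamma_X$ is transitive, and pinning vertices of $X$ splits it into the orbits of their stabilizer.

Put $\tau=p^2/2$. For each cell with $|X|\ge p^2$, choose an invariant partition into at least two blocks on which $\Gamma_X$ acts primitively. Apply either of the following moves whenever possible, choosing the partitions afresh after each move.

- If the blocks of some $X$ have size at least $\tau$, pin one vertex of $X$. Its block and the rest of $X$ become unions of cells.
- If the blocks are smaller and the primitive group has a composition factor of order $p$, use Lemma 7, which applies because $|X|<d^2\le p^4$. Pin one vertex in each block of a base. Every new cell in $X$ then lies within a block.

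In both cases, the contribution of $X$ to $\Psi_\tau$ rises from $\tau$ to at least $2\tau$. So there are at most $2n/p^2$ moves, each pinning at most 13 vertices. The remaining order is at least $sd^2$.

Use the final cells as colors. Let $\Lambda_U$ consist of the maps $G\rightharpoonup H$ in the system whose domain is the vertex set of $G[U]$. By (S1) and (S2), this is a coset family. Give each cell of size less than $p^2$ the one-block partition. Since no move applies, the family is $p$-reduced. ∎

### B.5 Proof of Proposition 9 (Removing the prime)

We first describe how to shrink a coset family while keeping its restriction maps surjective.

Fix a color $X$, a surjective homomorphism $\pi:\Gamma_X\to Q$ and an element $\lambda_0\in\Lambda_X$. Define $\theta:\Lambda_X\to Q$ by $\theta(\lambda_0\gamma)=\pi(\gamma)$. Call a color $Y$ *linked* if, for $\lambda\in\Lambda_{\{X,Y\}}$, the value $\theta(\lambda|_X)$ depends only on $\lambda|_Y$. In particular, $X$ is linked. Call a set of at most $s$ colors *active* if it contains a linked color.

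For active $W$, reading this value from a linked color of $W$ defines $\theta_W:\Lambda_W\to Q$. Two linked colors $Y,Y'$ give the same value, because maps on $\{Y,Y'\}$ extend to $\{X,Y,Y'\}$. Likewise, $\pi$ induces surjective homomorphisms $\pi_W:\Gamma_W\to Q$ with
$$\theta_W(\lambda\gamma)=\theta_W(\lambda)\,\pi_W(\gamma).$$
These maps commute with restriction between active sets.

For $Z\in W$, let $N_Z\trianglelefteq\Gamma_W$ be the pointwise stabilizer of $Z$. Then
$$\pi_W(N_Z)=1\quad\Longrightarrow\quad Z\text{ is linked}.\tag{2}$$
Indeed, the hypothesis says that $\theta_W$ depends only on the restriction to $Z$. Choose a linked $Y\in W$. By surjectivity and compatibility, this property passes successively to $\{Y,Z\}$, $\{X,Y,Z\}$ and $\{X,Z\}$.

**Lemma 12.** *Let $Q=LM$ for subgroups $L,M$. Suppose that, for every active $W$,*
$$\pi_W\Big(\bigcap_{Z\in W\text{ unlinked}}N_Z\Big)\supseteq M,\tag{3}$$
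*where an empty intersection means $\Gamma_W$. Then replacing $\Lambda_W$ by $\theta_W^{-1}(L)$ for every active $W$ gives a coset family, with groups $\pi_W^{-1}(L)$.*

*Condition (3) holds whenever $M$ is nonabelian and is the unique minimal normal subgroup of $Q$.*

*Proof.* Choose $\lambda$ with $\theta_W(\lambda)=1$. Then $\theta_W^{-1}(L)=\lambda\,\pi_W^{-1}(L)$ is a coset.

For $U\subseteq W$, surjectivity is immediate unless $W$ is active and $U$ is not. In that case, extend a given element of $\Lambda_U$ to some $\lambda\in\Lambda_W$. Write $\theta_W(\lambda)=xy$ with $x\in L$ and $y\in M$. By (3), some $\gamma$ acting trivially on $U$ has $\pi_W(\gamma)=y^{-1}$. Then $\lambda\gamma$ is the required extension.

For the last assertion, (2) gives $\pi_W(N_Z)\supseteq M$ for each unlinked $Z$. If the images of normal subgroups $N,N'$ both contain $M$, then
$$\pi_W(N\cap N')\supseteq\pi_W([N,N'])\supseteq[M,M]=M.$$
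Induction gives (3). ∎

We now modify the given $p$-reduced family in four steps, and then read off the system.

*Step 1: Make the actions on blocks prime to $p$.* Let $Q_X$ be the group induced by $\Gamma_X$ on the blocks of $X$. Suppose $p$ divides $|Q_X|$. Take a smallest quotient $Q$ of $Q_X$ of order divisible by $p$, and let $\pi:\Gamma_X\to Q$ be the quotient map.

Every proper quotient of $Q$ is a $p'$-group. So $Q$ has a unique minimal normal subgroup $M$, since otherwise it would embed in a product of two $p'$-groups. Moreover, $Q/M$ is a $p'$-group and $p$ divides $|M|$. As $Q_X$ has no composition factor of order $p$, the group $M$ is nonabelian.

Let $P$ be a Sylow $p$-subgroup of $M$. The Frattini argument gives $Q=N_Q(P)M$. Schur–Zassenhaus gives $N_Q(P)=LP$ for a $p'$-group $L$. Hence $Q=LM$, and we apply Lemma 12.

The family remains $p$-reduced. Indeed, for a linked color $Y$, the new group on blocks is an extension of the image of $\ker\pi_Y$ by a $p'$-group. That image is normal in the old $Q_Y$, so it has no composition factor of order $p$. Each application strictly shrinks $\Gamma_X$. After finitely many applications, every $Q_X$ is a $p'$-group.

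*Step 2: Split the Sylow subgroups.* Call a permutation group *split* if each Sylow $p$-subgroup $P$ is a direct product of groups of order $p$ with pairwise disjoint supports. These *factors* are generated by the nonidentity elements of $P$ with inclusion-minimal support. They are therefore determined by $P$ and permuted by its normalizer.

Call a color-preserving automorphism of $G[U]$ *admissible* if, for each $X\in U$, it permutes the blocks of $X$ by an element of $Q_X$. Call a family of sets $A_U$ of admissible automorphisms *consistent* if restriction maps $A_W$ onto $A_U$ whenever $U\subseteq W$.

Unions, products and inverses of consistent families are consistent. Hence there is a largest consistent family, and it consists of groups $\widehat\Gamma_U\supseteq\Gamma_U$. Replace $\Lambda_U$ by $\Lambda_U\widehat\Gamma_U$. This is a coset family with groups $\widehat\Gamma_U$, and we claim that these groups are split.

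A Sylow $p$-subgroup $P$ of $\widehat\Gamma_U$ fixes every block setwise, by Step 1. Blocks have fewer than $p^2$ vertices, so the orbits of $P$ have size 1 or $p$. Group the nontrivial orbits according to the kernel of the action of $P$ on them. On the union of the orbits with a given kernel, $P$ induces a group of order $p$. Let $P^*\supseteq P$ be the direct product of these induced groups.

On two nontrivial orbits with different kernels, $P$ induces the full product of the two cyclic groups. Thus, on any two orbits, each element of $P^*$ agrees with some element of $P$. It therefore preserves edges and non-edges. It also fixes every block setwise, so it is admissible.

Now let a Sylow subgroup $\widetilde P$ of $\widehat\Gamma_W$ restrict to $P$. Two orbits within $U$ have the same kernel in $\widetilde P$ exactly when they do in $P$. So $\widetilde P^*$ restricts onto $P^*$. It follows that the sets $A_U=\bigcup_PP^*$, where $P$ ranges over all Sylow $p$-subgroups of $\widehat\Gamma_U$, form a consistent family.

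By maximality, $P^*\le\widehat\Gamma_U$, and hence $P^*=P$. This proves the claim. We rename the groups $\Gamma_U$.

*Step 3: Make the groups $p$-solvable.* Suppose $\Gamma_X$ has a nonabelian chief factor of order divisible by $p$. Let $Q$ be the quotient of $\Gamma_X$ by the centralizer of this factor. Then $Q$ has a unique minimal normal subgroup $M$, which is isomorphic to the factor.

Let $L$ be the normalizer in $Q$ of a Sylow $p$-subgroup of $M$. Then $Q=LM$, and $L$ is a proper subgroup of index prime to $p$. Apply Lemma 12. Each new group has index prime to $p$ in the old one, so it remains split. After finitely many applications, every $\Gamma_X$ is $p$-solvable.

*Step 4: Remove the remaining factors.* Suppose $\Gamma_X$ has a nontrivial Sylow $p$-subgroup $P$. Write $P=P_1\times P_2$, where $P_1$ is the product of one orbit of factors under $N(P)$, and $P_2$ is the product of the other factors. Put $O=O_{p'}(\Gamma_X)$.

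By the Hall–Higman lemma [14], $O_p(\Gamma_X/O)$ contains its centralizer. Since $P$ is abelian, $OP$ is normal in $\Gamma_X$. The Frattini argument gives $\Gamma_X=O\,N(P)$, so $OP_2$ is normal too.

Factor out $OP_2$, and then factor out the largest normal $p'$-subgroup. This gives $\pi:\Gamma_X\to Q$ with
$$O_{p'}(Q)=1,\qquad P\cap\ker\pi=P_2.$$
The group $M=\pi(P)$ is a nontrivial normal Sylow $p$-subgroup of $Q$. Let $L$ be a complement to it. We must verify (3).

Call a homomorphism from a split group *adapted* if its kernel meets a Sylow $p$-subgroup in the product of all factors outside a single normalizer orbit. By conjugacy, the choice of Sylow subgroup does not matter. The map $\pi$ is adapted by construction.

For $U\subseteq W$, a homomorphism from $\Gamma_U$ is adapted if and only if its composite with the restriction $\Gamma_W\to\Gamma_U$ is adapted. To see this, take a Sylow subgroup of $\Gamma_W$. The factors that move some vertex of $G[U]$ correspond bijectively to the factors of its image. The remaining factors generate the kernel of restriction on this Sylow subgroup. The normalizer preserves this division and maps onto the normalizer of the image, so the orbits correspond.

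Apply this equivalence along $\{X\}\subseteq\{X,Y\}\supseteq\{Y\}\subseteq W$, for a linked color $Y$. It shows that $\pi_W$ is adapted for every active $W$. Fix a Sylow subgroup $\widetilde P$ of $\Gamma_W$, and let $I$ be the orbit of factors not killed by $\pi_W$.

Suppose some factor in $I$ moves a vertex of color $Z\in W$. Then every factor in $I$ does, because the normalizer preserves colors. The Sylow subgroup $N_Z\cap\widetilde P$ of $N_Z$ is therefore a product of factors outside $I$. Hence $\pi_W(N_Z)$ is a normal $p'$-subgroup of $Q$, and so it is trivial. By (2), $Z$ is linked.

Thus the factors in $I$ fix all unlinked colors pointwise. Their product maps onto $M$, which proves (3).

Apply Lemma 12. The new group for an active $W$ has Sylow subgroup $\widetilde P\cap\ker\pi_W$, so it is split. The groups also remain $p$-solvable. Repeating this step makes every $\Gamma_X$ a $p'$-group, and hence every $\Gamma_U\le\prod_{X\in U}\Gamma_X$ as well.

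*The resulting system.* Take all restrictions to at most $s$ points of the maps in $\Gamma_U$, $\Lambda_U$, $\Lambda_U^{-1}$ and $\Lambda_U\Lambda_U^{-1}$. Each nonempty restriction comes from a map on exactly the colors it meets, which gives (S1).

A restriction to fewer than $s$ points meets fewer than $s$ colors, so it extends to all of any one further color. Choosing one extension for each color gives the bijection in (S2).

The tuples of $G$ equivalent to a given tuple form an orbit of some $\Gamma_U$. Their number is therefore prime to $p$. ∎

## C Deferred Proofs from Section 5

### C.1 Proof of Proposition 10 (Witness graphs)

*Construction.* By [18], there are connected simple bipartite cubic graphs on $6\cdot2^j$ vertices, for all $j\ge0$, with edge expansion bounded below. We can therefore choose such a graph $B$, on $N=O(m)$ vertices, in which deleting at most $3m$ edges always leaves a component with more than $N/2$ vertices. Call this the *large* component.

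Fix a vertex $v_0$, and let $E(v)$ be the ordered triple of edges at $v$. For $b\in\{0,1\}$, a *local solution* at $v$ is a vector $x\in\mathbb F_p^{E(v)}$ with
$$\sum_{e\in E(v)}x_e=b\,[v=v_0].$$

Remove the interiors of three vertex-disjoint triangles from a fixed triangulated sphere, and let $\Pi$ be the barycentric subdivision. Then $\Pi$ is a clique complex with minimum degree at least 3. Its boundary is an induced union of three hexagons. Orient $\Pi$, and identify each boundary component, with its induced orientation, with a standard oriented hexagon.

Take a hexagon $C(e,y)$ for every edge $e$ of $B$ and every $y\in\mathbb F_p$. For each local solution $x$ at $v$, attach a copy $\Pi(v,x)$ along the three hexagons $C(e,x_e)$. Finally, add one disjoint filled triangle. Let $G_b$ be the 1-skeleton.

This graph has $O(Np^2)$ vertices. Each hexagon lies in $2p$ copies of $\Pi$, so the maximum degree is $O(p)$. A clique containing an interior vertex of a copy lies in that copy. Every other clique lies in a hexagon or in the extra triangle. Hence the constructed complex is the full clique complex of $G_b$.

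*Ranks.* Each interior edge of a copy of $\Pi$ lies in exactly two triangles. A 2-cycle is therefore a combination of the fundamental chains of the copies. Thus $\ker\partial_2\cong\ker\mathbf M_b$, where $\mathbf M_b$ is the 0/1 matrix with rows $(e,y)$, columns $(v,x)$, and a one exactly when $e\in E(v)$ and $x_e=y$.

A vector in the left kernel of $\mathbf M_b$ is a family of functions $h_e:\mathbb F_p\to\mathbb F_p$ with $\sum_{e\in E(v)}h_e(x_e)=0$ for all local solutions. Moving one unit between two coordinates $e\ne e'$ at a vertex gives
$$h_e(y+1)-h_e(y)=h_{e'}(y'+1)-h_{e'}(y')\qquad\text{for all }y,y'.$$
Since $B$ is connected, $h_e(y)=\alpha y+\beta_e$ with a common slope $\alpha$. The conditions become
$$\sum_{e\in E(v)}\beta_e=-\alpha b\,[v=v_0]\qquad\text{for all }v.$$

For $b=0$, the slope is free. For $b=1$, summing over each side of the bipartition forces $\alpha=0$. The conditions on $\beta$ are then identical, so the ranks of $\mathbf M_0$ and $\mathbf M_1$ differ by one. These matrices have the same shape, and the complexes have equally many triangles. Hence the ranks of $\partial_2$ also differ by one.

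*WL equivalence.* Give each vertex of $C(e,y)$ the *support* $\{e\}$. Give each interior vertex of $\Pi(v,x)$ the support $E(v)$, and give the extra triangle empty support.

A *shift with defect $u$* is a vector $t\in\mathbb F_p^{E(B)}$ with $\sum_{e\in E(v)}t_e=[v=v_0]$ for all $v\ne u$. It defines a partial isomorphism $\varphi_t:G_0\rightharpoonup G_1$ by
$$C(e,y)\mapsto C(e,y+t_e),\qquad \Pi(v,x)\mapsto\Pi(v,x+t|_{E(v)})\quad(v\ne u),$$
together with the identity on the extra triangle. Only the interior vertices over $u$ are omitted. The zero vector has defect $v_0$, and adjusting $t$ on an edge $uu'$ moves the defect from $u$ to $u'$.

Consider the restrictions of maps $\varphi_t$ to sets $A$ of at most $m$ vertices, subject to the defect lying in the large component of $B-\operatorname{supp}A$. The defect is not isolated there, so $\varphi_t$ is defined on $A$. This family is nonempty and closed under restriction.

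Suppose $|A|<m$, and let $\Sigma$ be the support of some vertex. The large component of $B-(\operatorname{supp}A\cup\Sigma)$ lies inside that of $B-\operatorname{supp}A$. Move the defect into it along a path avoiding $\operatorname{supp}A$. The new shift induces the same map on $A$, and it gives a bijection between the vertices with support $\Sigma$. Combining these bijections over all $\Sigma$ proves (S2). By Proposition 1, $G_0\equiv_mG_1$.

The same shifts prove equivalence of the bipartite graphs with biadjacency matrices $\mathbf M_0$ and $\mathbf M_1$. Their adjacency ranks are $2\operatorname{rank}\mathbf M_b$, which proves the last assertion. ∎

### C.2 Proof of Proposition 11 (Explicit weights)

Let the equivariant update output two channels: the adjacency indicator of the first two indices, and the degree of the first index. Both are nonnegative linear equivariant functions of the input.

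Their means over a simplex are $(a,\delta)$. Here $a=0,\frac12,\frac23$ on vertices, edges and triangles respectively, and $\delta$ is the mean degree of the simplex's vertices. Set
$$\rho(a,\delta)=\operatorname{ReLU}(a)+\operatorname{ReLU}(a+2-\delta).$$
On the extra triangle, $\delta=2$ and the score is $2a$. Elsewhere, $\delta\ge3$ and the score is $a$. These scores are already monotone.

Let $R_b$ be the rank of $\partial_2$ outside the extra triangle, so that $R_0\ne R_1$. The finite pairs in degree one consist of $R_b$ pairs of lifetime $1/6$ and one pair of lifetime $1/3$.

Set all attention logits to zero. In degree one, embed a lifetime $\ell$ as $(6\ell-1,\,1-6\ell,\,1,\,-1)$. Use the zero embedding in all other degrees. The nonzero block of the pooled vector is then
$$(z_b,-z_b,1,-1),\qquad z_b=\frac1{R_b+1}.$$
If the full vector has length $d_T$, LayerNorm with stabilizer $\varepsilon\ge0$ turns the first coordinate of this block into
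$$y_b=\frac{z_b}{\sqrt{(2z_b^2+2)/d_T+\varepsilon}}.$$
This expression is strictly increasing in $z_b>0$, so $y_0\ne y_1$.

Set the gate to $1/2$, and let the residual MLP copy $y_b$ into the adjacency channel. Every diagonal entry of that channel becomes $y_b/2$. Both the diagonal sum and the diagonal maximum therefore separate $G_0$ from $G_1$. None of these weights depends on $m$ or $p$. ∎
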